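# The Complexity of Recognizing Exposed Faces of the Cone of Copositive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kostyukova and Tchemisova showed that linear programming decides whether a face of the copositive cone is exposed, provided that all minimal zeros of the face are known. They left open the problem of finding these zeros. We determine how far their test can be improved. If the face is given by a rational matrix in its relative interior, deciding exposedness is complete for the class $\Theta_2^{\mathrm P}$ of problems solvable with parallel queries to NP. If the face is given by a rational pair of defining sets, there is a sharp threshold. When all defining vectors have at most two nonzero components, the minimal zeros can be found in polynomial time. One defining vector with three nonzero components makes exposedness NP-hard and, unless P = NP, rules out output-polynomial enumeration of the minimal zeros. Even when all minimal zeros are known, the test is as hard as deciding whether an arbitrary linear system has a positive solution. We also prove that recognizing extreme copositive matrices is DP-complete.

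## 1. Introduction

This paper concerns the cost of obtaining information about a face of the cone $\mathcal{COP}^p$ of copositive matrices. Such information is needed in facial reduction and in the duality theory of copositive programming. It is also needed to study the completely positive cone, where exposed rays of $\mathcal{COP}^p$ are used to construct maximal faces [1].

Minimal zeros of copositive matrices were introduced by Hildebrand [2]. Dickinson and Hildebrand [3] used them to describe the minimal face and the minimal exposed face of a matrix. Kostyukova and Tchemisova [4,5] represented every face by a pair $\{V,\mathcal L\}$ of defining sets and examined what can be learned about it from incomplete data. In particular, [5, Theorem 3] reduces exposedness to a linear program built from the set $V_0$ of all minimal zeros. Lemma 8 of [5] finds $V_0$ when $V$ is a singleton, and Remark 5 there poses the problem of finding $V_0$ in general.

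The set $V_0$ can be exponentially large, but its size alone does not exclude a short criterion for exposedness. This suggests three questions.

1. Can exposedness be decided, or at least certified, without listing $V_0$?
2. When can $V_0$ be computed efficiently from $\{V,\mathcal L\}$?
3. When $V_0$ is known, is linear programming necessary?

Theorem 1 answers the first question. For the minimal face of a rational matrix, exposedness is $\Theta_2^{\mathrm P}$-complete, so neither answer has short certificates in general unless NP = coNP. Theorems 3 and 4 answer the second question in terms of the support sizes of the defining vectors. Theorem 5 shows that the linear program in the third question can encode an arbitrary strict feasibility problem.

The closest complexity results known to us concern membership. Testing copositivity is coNP-complete [6], and testing complete positivity is NP-hard [7]. Our hardness results for exposedness have a different source, since their reductions produce only copositive matrices. Theorem 2, on extreme rays, is an analogue of results on facets of combinatorial polytopes [8]. As in the work [9] on vertices of polyhedra, we derive hardness of enumeration from hardness of deciding whether a list is complete.

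Our constructions use two known ideas. The first is the Motzkin–Straus encoding of cliques [10], which was applied to irreducible copositive matrices in [11]. The second comes from the $\{-1,0,1\}$ matrices of Hoffman and Pereira [12], in which a path of two entries $-1$ determines an entry $+1$. Hildebrand [13] proved that extreme matrices whose minimal zero supports all have size two are scalings of these matrices. Theorem 3 is related to his result, but it concerns faces of any dimension and restricts only the defining vectors.

Section 2 collects notation and preliminary facts, and Section 3 gives the construction used in all reductions. Sections 4–6 treat the three questions in order. Section 7 summarizes the results.

## 2. Basic Notation and Preliminary Results

### 2.1. Faces and Their Minimal Zeros

Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices, and put $[p]:=\{1,\dots,p\}$ and $p_*:=p(p+1)/2$. We write $\mathbf e_k$ for the unit vectors, $\mathbf e$ for the all-ones vector, and $A_S$ for the principal submatrix of $A$ indexed by $S$. The copositive cone is
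$$\mathcal{COP}^p:=\{A\in\mathcal S^p:\ t^\top At\ge0\ \ \forall t\in\mathbb R^p_+\}.$$
Its dual cone consists of the finite sums of matrices $tt^\top$ with $t\ge0$. A face is therefore exposed if and only if it is cut out of $\mathcal{COP}^p$ by equations $t^\top At=0$ with $t\ge0$.

Consider a finite set $V\subset\mathbb R^p_+\setminus\{0\}$ and a family $\mathcal L=\{L(t),\,t\in V\}$ with $\operatorname{supp}(t)\subset L(t)\subset[p]$. Define
$$\mathcal H(V,\mathcal L):=\{B\in\mathcal S^p:\ (Bt)_k=0,\ k\in L(t),\ t\in V\},\qquad \mathcal K(V,\mathcal L):=\mathcal{COP}^p\cap\mathcal H(V,\mathcal L).$$
The cones $\mathcal K(V,\mathcal L)$ are exactly the faces of $\mathcal{COP}^p$ [4].

A *zero* of a set $Q\subset\mathcal{COP}^p$ is a nonzero vector $t\ge0$ with $t^\top Bt=0$ for all $B\in Q$. It is *minimal* if no zero has strictly smaller support. We identify a zero with its positive multiples. For a face $\mathcal K$, let $V_0$ be the set of its minimal zeros, and put
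$$M(\tau):=\{k:\ (B\tau)_k=0\ \ \forall B\in\mathcal K\},\qquad \mathcal M:=\{M(\tau),\ \tau\in V_0\}.$$

For $A\in\mathcal{COP}^p$, let $\mathcal F(A)$ be the minimal face containing $A$. It has $A$ in its relative interior. We use three standard facts [2–4].

**(F1)** If $\tau$ is a zero of $A$, then $A\tau\ge0$, and $(A\tau)_k=0$ for $k\in\operatorname{supp}(\tau)$.

**(F2)** A set $S$ supports a minimal zero of $A$ if and only if $\ker A_S$ is spanned by one positive vector. The zero is this vector, padded with null components.

**(F3)** The matrix $A$ and the face $\mathcal F(A)$ have the same zeros, and $M(\tau)=\{k:(A\tau)_k=0\}$.

### 2.2. A Criterion for Exposedness

For the face $\mathcal F(A)$ and $\tau\in V_0$, put
$$M_*(\tau):=\bigcup\{\operatorname{supp}(\sigma):\ \sigma\in V_0,\ \operatorname{supp}(\sigma)\subset M(\tau)\}.$$
By (F1), the inclusion $\operatorname{supp}(\sigma)\subset M(\tau)$ is equivalent to $\sigma^\top A\tau=0$. Define $\mathcal H(A):=\mathcal H(V_0,\mathcal M)$ and
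$$\mathcal T(A):=\{B\in\mathcal S^p:\ (B\tau)_k=0,\ k\in M_*(\tau);\ \ (B\tau)_k\ge0,\ k\in M(\tau);\ \ \tau\in V_0\}.\tag{1}$$
The next lemma restates results of [3] and [5, Theorems 1–3]. We include a proof of the form that we need.

**Lemma 1.** *Let $A\in\mathcal{COP}^p$.*

*(i) If $B\in\mathcal S^p$ and $(B\tau)_k\ge0$ for all $\tau\in V_0$, $k\in M(\tau)$, then $A+\varepsilon B$ is copositive for all small $\varepsilon>0$.*

*(ii) We have $\operatorname{span}\mathcal F(A)=\mathcal H(A)$. The minimal exposed face containing $A$ is $\mathcal{COP}^p\cap\mathcal T(A)$.*

*(iii) The face $\mathcal F(A)$ is exposed if and only if $\mathcal T(A)=\mathcal H(A)$.*

**Proof.** Let $\Omega$ consist of the nonnegative vectors whose supports contain no support of a zero of $A$. It is a closed cone, and $u^\top Au>0$ on $\Omega\setminus\{0\}$. By repeatedly subtracting multiples of minimal zeros, we can write any $t\ge0$ as $z+u$ with $z\in\operatorname{cone}V_0$ and $u\in\Omega$.

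For $B$ as in (i) and small $\varepsilon\ge0$, the matrix $A_\varepsilon:=A+\varepsilon B$ satisfies $A_\varepsilon\tau\ge0$ on $V_0$ and $u^\top A_\varepsilon u\ge0$ on $\Omega$. Hence
$$t^\top A_\varepsilon t=(z+2u)^\top A_\varepsilon z+u^\top A_\varepsilon u\ge0,\tag{2}$$
which proves (i).

If $B\in\mathcal H(A)$, then both matrices $A\pm\varepsilon B$ are copositive, so both lie in $\mathcal F(A)$. Together with (F3), this gives $\operatorname{span}\mathcal F(A)=\mathcal H(A)$ and $\mathcal F(A)=\mathcal{COP}^p\cap\mathcal H(A)$.

The minimal exposed face $\mathcal E$ containing $A$ consists of the copositive matrices whose forms vanish at all zeros of $A$. Let $B\in\mathcal E$. Then $B\tau\ge0$ on $V_0$. If $\sigma,\tau\in V_0$ and $\sigma^\top A\tau=0$, then $\sigma+\tau$ is a zero of $A$, so $\sigma^\top B\tau=0$. Thus $B\in\mathcal T(A)$.

Conversely, let $t$ be a zero of $A$. By (2) with $\varepsilon=0$, we have $u=0$, and $\sigma^\top A\tau=0$ for all minimal zeros $\sigma,\tau$ occurring in $z$. Therefore $t^\top Bt=0$ for every $B\in\mathcal T(A)$. This proves (ii).

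If $\mathcal T(A)=\mathcal H(A)$, then $\mathcal E=\mathcal F(A)$. If $\mathcal E=\mathcal F(A)$ and $B\in\mathcal T(A)$, then $A+\varepsilon B\in\mathcal E\subset\mathcal H(A)$ for small $\varepsilon>0$, so $B\in\mathcal H(A)$. □

### 2.3. Complexity Classes

Inputs of decision problems are rational and written in binary. Reductions are polynomial-time many-one reductions. The class DP consists of the intersections of an NP language with a coNP language. The class $\Theta_2^{\mathrm P}$ consists of the problems solvable in polynomial time with one round of parallel NP queries. It contains DP and is closed under complementation.

Let $\omega(G)$ be the clique number of a graph $G$. We use the following results.

**(C1)** Given $G$ and $r$, deciding whether $\omega(G)=r$ is DP-complete [8].

**(C2)** Given $G$ with a proper $r$-colouring, deciding whether $\omega(G)=r$ is NP-complete. In the standard reduction from a 3-CNF formula with $r$ clauses, the vertices of colour $i$ are the satisfying assignments of the variables in clause $i$. Consistent assignments of different colours are adjacent. The $r$-cliques correspond bijectively to the satisfying assignments of the formula.

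**(C3)** (Wagner [14]) Let $X$ be NP-complete. Suppose that a polynomial-time map $f$ has the following property: for every $l$ and all strings $w_1,\dots,w_{2l}$ satisfying $w_{i+1}\in X\Rightarrow w_i\in X$, we have $f(w_1,\dots,w_{2l})\in Y$ exactly when an odd number of the $w_i$ lie in $X$. Then $Y$ is $\Theta_2^{\mathrm P}$-hard.

Adding a vertex adjacent to all others, and increasing $r$ by one, preserves the answers in (C1) and (C2). It also preserves the number of $r$-cliques in (C2). We may thus assume that $r\ge4$ and that several instances share the same $r$.

## 3. On the Construction of Faces with Prescribed Local Structure

### 3.1. Patterns and Their Extensions

For a symmetric matrix $D$ with unit diagonal, call an index set $S$ *free* if $|D_{uv}|<1$ for all distinct $u,v\in S$.

**Lemma 2.** *Let $D\in\mathcal S^p$ have unit diagonal and entries in $[-1,1]$. Suppose that $D(\mathbf e_u+\mathbf e_v)\ge0$ whenever $D_{uv}=-1$, and that $D_S$ is copositive for every free set $S$. Then $D$ is copositive. Its minimal zeros are the vectors $\mathbf e_u+\mathbf e_v$ with $D_{uv}=-1$ and the minimal zeros of the matrices $D_S$ with $S$ free.*

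**Proof.** Let $t\ge0$, and let $u,v$ be distinct indices in its support.

If $D_{uv}=1$, the quadratic form is affine along $\mathbf e_u-\mathbf e_v$. Moving in one of the two directions gives a nonzero vector $t'\ge0$ with smaller support and no larger value.

If $D_{uv}=-1$, put $z:=\mathbf e_u+\mathbf e_v$ and $\lambda:=\min\{t_u,t_v\}$. Then $t-\lambda z\ge0$ has smaller support, and its value is $t^\top Dt-2\lambda t^\top Dz\le t^\top Dt$.

Thus a nonnegative vector with negative value and minimal support would have free support, which is impossible. The first move also shows that the support of a minimal zero contains no pair with $D_{uv}=1$. If it contains a pair with $D_{uv}=-1$, minimality forces the zero to be $\mathbf e_u+\mathbf e_v$. Conversely, all the listed vectors are minimal zeros of $D$. □

A *pattern* in the variables $s$ and $x=(x_1,\dots,x_m)$, $m\ge1$, is a symmetric matrix $C(s,x)$ whose diagonal entries are $s$ and whose other entries are among the symbols $\pm s,\pm x_q$. A pair $\{u,v\}$ with entry $-s$ is a *link*, and $\mathbf e_u+\mathbf e_v$ is its *link vector*. A pattern without links is *simple*.

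Fix a base point $x^*\in(-1,1)^m$ and write $C^*:=C(1,x^*)$. When $C^*$ is copositive, put
$$\mathcal T_C:=\{(s,x):C(s,x)\in\mathcal T(C^*)\},\qquad \mathcal H_C:=\{(s,x):C(s,x)\in\mathcal H(C^*)\}.$$

We will extend a simple pattern $C$ to a pattern $D$ whose link vectors force all the relations between its entries. Four indices form a *square* $[u,u';v,v']$ *of value* $y$ if
$$D_{uu'}=D_{vv'}=-s,\qquad D_{uv}=D_{u'v'}=y,\qquad D_{uv'}=D_{u'v}=-y.$$
The indices of $C$ are called *old*, and the entries of $C$ are retained. New indices are added in three steps.

**Step 1.** For each $q\in[m]$, add four indices forming a square $[a_q,a_q';b_q^+,b_q^-]$ of value $x_q$.

**Step 2.** For each old pair $i<j$ with $C_{ij}=\epsilon x_q$, where $\epsilon\in\{+,-\}$, add two indices $u,v$. Make $[i,u;j,v]$ and $[a_q,u;b_q^\epsilon,v]$ squares of value $\epsilon x_q$. Let $N$ be the resulting index set, and set its unspecified entries equal to $s$.

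**Step 3.** Add an index $c_h$ for each $h\in N$. Add an index $w_\pi$ for each $\pi\subset N$ that is empty, a singleton, or a pair with entry $s$. For $h\in N$, introduce the links
$$\{h,c_h\},\qquad \{h,w_\pi\}\ \text{ if }h\in\pi,\qquad \{c_h,w_\pi\}\ \text{ if }h\notin\pi.$$
Set all remaining entries equal to $s$.

We call $D$ the *extension* of $C$. It is constructed in polynomial time. By Step 1, the linear map $(s,x)\mapsto D(s,x)$ is injective.

**Lemma 3.** *The extension has the following properties.*

*(i) If a triple of indices contains a new index and no pair with entry $s$, then it lies in a square.*

*(ii) The links form a connected graph on all indices. Any two distinct indices with entry $s$ are linked to a common index.*

**Proof.** (i) The entries different from $s$ in row $w_\pi$ occur at the indices $h\in\pi$ and $c_h$, $h\notin\pi$. All entries between these indices equal $s$. The same holds for row $c_h$, where the relevant indices are $h$ and the $w_\pi$ with $h\notin\pi$. So the triple lies in $N$.

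Suppose that it contains an index $u$ or $v$ from Step 2. Then it lies in the corresponding set $\{u,v,i,j,a_q,b_q^\epsilon\}$. All entries between $\{i,j\}$ and $\{a_q,b_q^\epsilon\}$ equal $s$, so it lies in one of the two squares. Otherwise the triple contains an index from Step 1 and lies in the square of that index.

(ii) The table lists all pairs with entry $s$. In its last column, a suitable $h$ exists because $|N|\ge5$.

| Pair | $h,h'$ | $h,c_{h'}$ $(h\ne h')$ | $h,w_\pi$ $(h\notin\pi)$ | $c_h,c_{h'}$ | $c_h,w_\pi$ $(h\in\pi)$ | $w_\pi,w_{\pi'}$ |
|---|---|---|---|---|---|---|
| Both linked to | $w_{\{h,h'\}}$ | $w_{\{h\}}$ | $c_h$ | $w_\varnothing$ | $h$ | $c_h$, $h\notin\pi\cup\pi'$ |

Every $c_h$ is linked to $w_\varnothing$, and every other index is linked to some $c_h$. This proves connectivity. □

**Proposition 1.** *Let $D$ be the extension of a simple pattern $C$, and let $x^*\in(-1,1)^m$. Then $D^*$ is copositive if and only if $C^*$ is. In that case the following hold.*

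*(i) The minimal zeros of $D^*$ are the link vectors and the minimal zeros $\tau$ of $C^*$. For the latter, the sets $M(\tau)$ and $M_*(\tau)$ are unchanged.*

*(ii) A symmetric matrix $B$ satisfies $(Bz)_k=0$ for all link vectors $z$ and all $k\in M(z)$ if and only if $B=D(s,x)$ for some $(s,x)$.*

*(iii) The map $(s,x)\mapsto D(s,x)$ sends $\mathcal T_C$ onto $\mathcal T(D^*)$ and $\mathcal H_C$ onto $\mathcal H(D^*)$.*

*Consequently, $\dim\mathcal F(D^*)=\dim\mathcal H_C$, and $\mathcal F(D^*)$ is exposed if and only if $\mathcal T_C=\mathcal H_C$.*

**Proof.** Since $C^*$ is a principal submatrix of $D^*$, its copositivity is necessary. Assume that it holds.

Let $z$ be the vector of a link $\{u,u'\}$, and let $k$ be a third index. Every link contains a new index. By Lemma 3(i), either one of $D_{ku},D_{ku'}$ is the symbol $s$, or their sum vanishes identically. In the first case the sum is nonnegative at $(1,x^*)$, and it is zero only if the other symbol is $-s$. Thus
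$$D^*z\ge0,\qquad (D^*z)_k=0\ \Longrightarrow\ (D(s,x)z)_k\equiv0.\tag{3}$$
The implication also holds for $k\in\{u,u'\}$.

By Lemma 3(i), a free set containing a new index has at most two elements, so its submatrix is positive definite. Lemma 2 now shows that $D^*$ is copositive and has the stated minimal zeros.

Let $\tau$ be a minimal zero of $C^*$, and let $k$ be a new index. The support $S$ of $\tau$ is free, so $|S|\ge3$. We claim that for some $i\in S$,
$$D^*_{kl}\ge-C^*_{il}\quad\text{for all }l\in S.\tag{4}$$
If row $k$ has at most one entry different from $s$ on $S$, take $i$ to be the position of that entry, or any element of $S$ if there is none. This covers the indices from Steps 1 and 3, since no pair $\pi$ is free. Otherwise $k$ was added in Step 2 for a pair contained in $S$. Then take $i$ to be the member of that pair linked to $k$; by the definition of a square, (4) holds with equality on the pair.

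In both cases some $l\in S$ has $D^*_{kl}=1$, and (4) is strict there. Hence $(D^*\tau)_k>-(C^*\tau)_i=0$, so $M(\tau)$ is unchanged. It therefore contains no link, and $M_*(\tau)$ is unchanged as well. This proves (i).

Now suppose only that
$$(Bz)_k=0\quad\text{for all link vectors }z\text{ and all }k\in M_*(z).\tag{5}$$
For each link we get $B_{uu}=B_{u'u'}=-B_{uu'}$. By connectivity, $B$ has a constant diagonal $s$ and has entry $-s$ on every link.

If $D_{uv}$ is the symbol $s$ and $u\ne v$, choose $w$ linked to both. The link $\{v,w\}$ lies in $M(\mathbf e_u+\mathbf e_w)$, so $v\in M_*(\mathbf e_u+\mathbf e_w)$. Thus $B_{uv}=-B_{wv}=s$.

In a square $[u,u';v,v']$, each link lies in the set $M$, and hence in the set $M_*$, of the other link vector. So (5) gives
$$B_{uv}=B_{u'v'}=-B_{uv'}=-B_{u'v}.$$
Put $x_q:=B_{a_qb_q^+}$. The square in Step 1 and then the two squares in Step 2 determine all remaining entries, and give $B=D(s,x)$. Together with (3), this proves (ii).

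Every $B\in\mathcal T(D^*)$ satisfies (5), so it has the form $D(s,x)$. By (3), the link vectors impose no further conditions on $(s,x)$. By (i), the other minimal zeros impose exactly the conditions defining $\mathcal T_C$. The same argument applies to $\mathcal H(D^*)$, which proves (iii). The last assertion follows from Lemma 1. □

The *join* of simple patterns $C_1,\dots,C_l$, regarded as patterns in a common list of variables, has diagonal blocks $C_i$ and all other entries $s$. Suppose that all $C_i^*$ are copositive. By Lemma 2, the join $C$ is copositive at the base point, and its minimal zeros are those of the blocks. Each set $M(\tau)$ lies in the block of $\tau$, so
$$\mathcal T_C=\bigcap_i\mathcal T_{C_i},\qquad \mathcal H_C=\bigcap_i\mathcal H_{C_i}.\tag{6}$$

### 3.2. Examples

The reductions use two simple patterns.

**Example 1.** Given a graph $G$ and $r\ge4$, let $C_G(s,x)$ have entry $-x$ on the edges of $G$ and $s$ elsewhere. Set $x^*:=1/(r-1)$.

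The free sets are the cliques. The submatrix on a clique of size $l$ is $(rI-\mathbf e\mathbf e^\top)/(r-1)$. It is positive definite for $l<r$, positive semidefinite with kernel $\mathbb R\mathbf e$ for $l=r$, and not copositive for $l>r$. By Lemma 2, $C_G^*$ is copositive exactly when $\omega(G)\le r$. Its minimal zeros are then the indicator vectors $\tau$ of the $r$-cliques.

If a vertex $k$ has $\nu$ neighbours in such a clique, then $(C_G(s,x)\tau)_k=(r-\nu)s-\nu x$. This vanishes at the base point exactly when $\nu=r-1$, which includes the vertices of the clique. Hence
$$\mathcal T_{C_G}=\mathcal H_{C_G}=\begin{cases}\{(s,x):s=(r-1)x\}&\text{if }\omega(G)=r,\\ \mathbb R^2&\text{if }\omega(G)<r.\end{cases}\tag{7}$$

**Example 2.** Fix $\lambda\in(0,2)$, and take variables $\xi,\eta$ with base values $\xi^*:=\lambda^2/2-1$ and $\eta^*:=-\lambda/2$. Let each of $y_1,y_2,y_3$ be a variable other than $s$, or the negative of one. Consider
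$$C=\begin{pmatrix}s&\xi&\eta&y_1\\ \xi&s&\eta&y_2\\ \eta&\eta&s&y_3\\ y_1&y_2&y_3&s\end{pmatrix},\qquad \tau=\begin{pmatrix}1\\1\\ \lambda\\0\end{pmatrix},\qquad C\tau=\begin{pmatrix}s+\xi+\lambda\eta\\ s+\xi+\lambda\eta\\ 2\eta+\lambda s\\ y_1+y_2+\lambda y_3\end{pmatrix}.$$
Assume that
$$y_1^*+y_2^*+\lambda y_3^*=0\quad\text{and}\quad C^*_{\{1,3,4\}}\text{ is strictly diagonally dominant}.\tag{8}$$
Then $C^*\tau=0$. Every vector is a multiple of $\tau$ plus a vector supported on $\{1,3,4\}$, so $C^*$ is positive semidefinite with kernel $\mathbb R\tau$. Thus $V_0=\{\tau\}$, $M(\tau)=[4]$ and $M_*(\tau)=[3]$. The cone $\mathcal T_C$ is given by
$$\xi=\xi^*s,\qquad \eta=\eta^*s,\qquad y_1+y_2+\lambda y_3\ge0.\tag{9}$$
The subspace $\mathcal H_C$ is obtained by requiring equality in the last relation.

## 4. Faces of $\mathcal{COP}^p$ Defined by a Single Matrix

For a rational copositive matrix $A$, let $\Lambda$ consist of the linear forms
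$$B\mapsto(B\tau)_k,\ k\in M(\tau),\qquad B\mapsto-(B\tau)_k,\ k\in M_*(\tau),\qquad \tau\in V_0.$$
The cone $\Gamma:=\operatorname{cone}\Lambda$ is dual to $\mathcal T(A)$. Put
$$\rho(A):=\dim\operatorname{span}\Gamma,\qquad \rho_*(A):=\dim(\Gamma\cap-\Gamma).$$
The common kernel of $\Lambda$ is $\mathcal H(A)$. It equals $\mathcal T(A)$ exactly when $\Gamma$ is a subspace. By Lemma 1,
$$\dim\mathcal F(A)=p_*-\rho(A),\qquad \mathcal F(A)\text{ is exposed}\iff\rho(A)=\rho_*(A).\tag{10}$$

**Lemma 4.** *For copositive $A$, each of the statements $\ell\in\Gamma$ (for a given rational form $\ell$), $\rho(A)\ge d$ and $\rho_*(A)\ge d$ has certificates of polynomial size that can be checked in polynomial time.*

**Proof.** By (F2), Gaussian elimination recognizes a minimal zero from its support and computes it. A member of $\Lambda$ is therefore certified by an index $k$ and one or two supports.

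By Carathéodory's theorem, $\ell\in\Gamma$ is certified by at most $p_*$ members of $\Lambda$ whose cone contains $\ell$. The containment is checked by linear programming. The bound $\rho(A)\ge d$ is certified by $d$ independent members of $\Lambda$.

Finally, $\Gamma\cap-\Gamma$ is a face of $\Gamma$, so it is spanned by the members of $\Lambda$ that it contains. Thus $\rho_*(A)\ge d$ is certified by $d$ independent forms $\ell\in\Lambda$ with certificates of $-\ell\in\Gamma$. □

These verifiers can be run on any symmetric matrix. They define NP languages that have the stated meaning on copositive inputs.

**Theorem 1.** *Deciding whether a rational matrix $A$ is copositive and has an exposed minimal face is $\Theta_2^{\mathrm P}$-complete. Hardness holds even when $A$ is guaranteed to be copositive with unit diagonal.*

**Proof.** Ask in parallel whether $A$ is not copositive, which is an NP query [6], and whether $\rho(A)\ge d$ and $\rho_*(A)\ge d$ for each $d\in[p_*]$. By (10), the answers decide the problem. So it belongs to $\Theta_2^{\mathrm P}$.

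For hardness, let $G$ and $G'$ be properly $r$-coloured graphs. Take variables $x,x'$ with base value $1/(r-1)$ and a variable $y$ with base value $0$. Consider the simple patterns
$$P=\begin{pmatrix}C_G(s,x)&y\mathbf e\\ y\mathbf e^\top&s\end{pmatrix},\qquad Q=\begin{pmatrix}C_{G'}(s,x')&y\mathbf e\mathbf e^\top\\ y\mathbf e\mathbf e^\top&C_{G'}(s,x')\end{pmatrix}.$$
At the base point, both are direct sums of copositive matrices. Their minimal zeros are those of the summands.

If $\omega(G)<r$, the pattern $P$ imposes no conditions. If $\omega(G)=r$, its last index belongs to $M(\tau)\setminus M_*(\tau)$ for every minimal zero $\tau$, and the corresponding component of $P\tau$ is $ry$. Hence $\mathcal T_P$ is given by $s=(r-1)x$, $y\ge0$, while $\mathcal H_P$ is given by $s=(r-1)x$, $y=0$.

If $\omega(G')<r$, the pattern $Q$ imposes no conditions. If $\omega(G')=r$, take a minimal zero $\tau$ in one copy of $G'$. All indices $k$ of the other copy belong to $M(\tau)$ and satisfy $(Q\tau)_k=ry$. Those lying in an $r$-clique belong to $M_*(\tau)$. Hence both $\mathcal T_Q$ and $\mathcal H_Q$ are given by $s=(r-1)x'$, $y=0$.

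Now let $G_1,\dots,G_{2l}$ be instances of (C2). Form $P$ and $Q$ for each pair $(G,G')=(G_{2i-1},G_{2i})$, using separate variables $x_i,x_i',y_i$. Let $C$ be the join of all these patterns, let $D$ be its extension, and put $A:=D^*$. This matrix is copositive and has unit diagonal.

By (6), we have $\mathcal T_C\ne\mathcal H_C$ exactly when some $y_i$ is constrained by an inequality and not by an equation. By Proposition 1, the face $\mathcal F(A)$ is therefore not exposed if and only if
$$\omega(G_{2i-1})=r\quad\text{and}\quad\omega(G_{2i})<r\quad\text{for some }i.$$
When the positive instances precede the negative ones, this says that their number is odd. By (C3), the complement of our problem is $\Theta_2^{\mathrm P}$-hard. The class is closed under complementation, so the theorem follows. □

**Corollary 1.** *Unless NP = coNP, neither exposedness nor non-exposedness of $\mathcal F(A)$ admits polynomial-size certificates checkable in polynomial time. This holds even if the verifier may assume that $A$ is copositive.*

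**Proof.** Either kind of certificate, combined with the reduction above, would give $\Theta_2^{\mathrm P}\subset\mathrm{NP}$. □

**Theorem 2.** *Deciding whether a rational symmetric matrix generates an extreme ray of the copositive cone is DP-complete. The same holds for exposed rays.*

**Proof.** A nonzero copositive matrix satisfies $\rho_*(A)\le\rho(A)\le p_*-1$. By (10), it generates an extreme ray exactly when $\rho(A)\ge p_*-1$, and an exposed ray exactly when $\rho_*(A)\ge p_*-1$. Since copositivity is in coNP, Lemma 4 places both problems in DP.

For an instance of (C1), let $D$ be the extension of $C_G$, and apply Proposition 1 and Example 1. If $\omega(G)>r$, then $D^*$ is not copositive. If $\omega(G)<r$, its minimal face has dimension two. If $\omega(G)=r$, it generates an exposed ray. □

## 5. Faces of $\mathcal{COP}^p$ Defined by Vectors with Small Supports

### 5.1. Supports of Size at Most Two

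**Theorem 3.** *Let $V$ consist of rational vectors with supports of size at most two, and let $\{V,\mathcal L\}$ be any pair of defining sets. Then all minimal zeros of $\mathcal K:=\mathcal K(V,\mathcal L)$ have supports of size at most two. In polynomial time one can find $V_0$, $\mathcal M$ and $\dim\mathcal K$, and decide whether $\mathcal K$ is exposed.*

**Proof.** Consider the graph on $[p]$ whose edges are the two-element supports in $V$. Choose a spanning tree in each component, and one vector of $V$ for each tree edge.

For a positive diagonal matrix $\Delta$, the automorphism $B\mapsto\Delta B\Delta$ of $\mathcal{COP}^p$ sends $\mathcal K$ onto $\mathcal K(\Delta^{-1}V,\mathcal L)$. Choosing $\Delta$ successively along the trees, we may assume that the selected vectors are $\mathbf e_i+\mathbf e_j$. The entries of $\Delta$ are products of at most $p$ ratios of input numbers, so they have polynomial size.

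Let $U$ consist of all vectors $\mathbf e_i$ and all vectors $\mathbf e_i+\mathbf e_j$ with distinct $i,j$ in the same component. For $Z\subset U$, define the polyhedral cone
$$\mathcal P(Z):=\{B\in\mathcal H(V,\mathcal L):\ t^\top Bt\ge0\ \ \forall t\in U,\quad Bt\ge0\ \ \forall t\in Z\}.$$
Start with $Z=\varnothing$. As long as some $t\in U\setminus Z$ satisfies $t^\top Bt=0$ throughout $\mathcal P(Z)$, add it to $Z$. This takes polynomially many linear programs. By induction and (F1), we always have $\mathcal K\subset\mathcal P(Z)$, and every member of $Z$ is a zero of $\mathcal K$.

At termination, summing one witness for each remaining vector gives $B\in\mathcal P(Z)$ with
$$t^\top Bt>0\quad\forall t\in U\setminus Z.\tag{11}$$
The equations of the tree edges show that the diagonal of $B$ has a constant value $s_S\ge0$ on each component $S$.

We round $B$ to a matrix $R$ that is block diagonal with respect to the components. Let $\varphi(a):=\operatorname{sign}(a)$ for $|a|\ge1$ and $\varphi(a):=0$ otherwise. This function is odd and nondecreasing. Put $R_S:=0$ if $s_S=0$, and
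$$R_{ij}:=\varphi(B_{ij}/s_S),\quad i,j\in S,\qquad\text{if }s_S>0.$$

If $s_S=0$, the minimal zeros of $R_S$ are unit vectors, and they lie in $Z$ by (11). If $s_S>0$, the definition of $\mathcal P(Z)$ gives $B_{ij}\ge-s_S$ on $S$. Thus $R_{ij}=-1$ implies $B_{ij}=-s_S$, and (11) gives $\mathbf e_i+\mathbf e_j\in Z$. Then $B(\mathbf e_i+\mathbf e_j)\ge0$, so $R(\mathbf e_i+\mathbf e_j)\ge0$ by the properties of $\varphi$. The submatrices of $R_S$ on free sets are identity matrices. Lemma 2, applied to these blocks, shows that $R$ is copositive and that all its minimal zeros lie in $Z$.

Next we check that $R\in\mathcal K$. Let $t\in V$ be supported in a component $S$. If $s_S=0$, then $Rt=0$. Otherwise $t$ has a two-element support $\{i,j\}$, and
$$s_St_i+B_{ij}t_j=0=B_{ij}t_i+s_St_j$$
forces $t_i=t_j$. Each defining equation of $t$ thus reads $B_{ki}+B_{kj}=0$. It also holds for $R$, by oddness of $\varphi$ when $k\in S$ and trivially when $k\notin S$.

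Consequently, every zero of $\mathcal K$ is a zero of $R$, and every minimal zero of $R$ is a zero of $\mathcal K$. The two therefore have the same minimal zeros. So $V_0$ consists of the members of $Z$ with inclusion-minimal support.

Finally, let $A$ lie in the relative interior of $\mathcal K$. Since $V_0\subset Z$, Lemma 1(i) gives $A+\varepsilon B'\in\mathcal K$ for each $B'\in\mathcal P(Z)$ and small $\varepsilon>0$. Thus $\operatorname{span}\mathcal P(Z)=\operatorname{span}\mathcal K$. As in [5, Proposition 1], linear programming now yields $\mathcal M$. Lemma 1 then gives the dimension and decides exposedness. □

### 5.2. One Support of Size Three

The next theorem shows that Theorem 3 is sharp. To obtain matching upper bounds, we also supply a relative interior point of the face. Hardness persists if this point is withheld.

**Theorem 4.** *Consider rational inputs $(V,\mathcal L,A)$ with the promise that $A$ lies in the relative interior of $\mathcal K(V,\mathcal L)$.*

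*(i) Deciding whether $\mathcal K(V,\mathcal L)$ is exposed is NP-complete.*

*(ii) Deciding whether $V=V_0$ is coNP-complete.*

*Both problems remain hard when $\mathcal H(V,\mathcal L)=\mathbb RA$, $V\subset V_0$, one vector of $V$ has support of size three, and all the others have supports of size two.*

**Proof.** By Lemma 1, the face is exposed if and only if $\mathcal T(A)\subset\mathcal H(V,\mathcal L)$. Indeed, exposedness gives $\mathcal T(A)=\operatorname{span}\mathcal F(A)$, and the inclusion places the minimal exposed face inside $\mathcal K(V,\mathcal L)$. By Farkas' lemma, the inclusion says that $\pm\ell\in\Gamma$ for every form $\ell$ defining $\mathcal H(V,\mathcal L)$. Lemma 4 provides certificates for this.

By (F2), the inequality $V\ne V_0$ is certified by a non-minimal member of $V$ or by the support of a missing minimal zero. This proves both upper bounds.

For hardness, take an instance $(G,r)$ of (C2). Join $C_G(s,x)$ with the pattern of Example 2 for
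$$\lambda:=\frac2{r+1},\qquad (y_1,y_2,y_3):=(x,\eta,-x).$$
When $\eta=\eta^*s=-s/(r+1)$, we have
$$y_1+y_2+\lambda y_3=\frac{(r-1)x-s}{r+1}.\tag{12}$$
This vanishes at the base point. The off-diagonal entries of the submatrix in (8) have absolute value at most $1/3$, so (8) holds.

Let $C$ be the join, let $D$ be its extension, and put $A:=D^*$. Let $V$ consist of the link vectors and the vector $\tau$ of Example 2, and put $L(t):=\{k:(At)_k=0\}$. These data are computable in polynomial time.

By Proposition 1(ii), the equations of the link vectors say that $B=D(s,x,\xi,\eta)$. The four equations of $\tau$ then give $\xi=\xi^*s$, $\eta=\eta^*s$ and, by (12), $x=x^*s$. Thus $\mathcal H(V,\mathcal L)=\mathbb RA$ and $\mathcal K(V,\mathcal L)=\mathbb R_+A$.

By Proposition 1(i),
$$V_0=V\cup\{\text{indicator vectors of the }r\text{-cliques of }G\}.\tag{13}$$
The union is disjoint, which proves (ii).

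By (6), (7), (9) and (12), the cone $\mathcal T_C$ is a half-plane if $\omega(G)<r$, and it is the line $\mathcal H_C$ if $\omega(G)=r$. Proposition 1 now gives (i). □

**Corollary 2.** *Consider the restricted inputs in the last sentence of Theorem 4.*

*(i) Unless P = NP, the set $V_0$ cannot be listed in time polynomial in the combined size of the input and of $V_0$.*

*(ii) Unless NP = RP, exposedness cannot be decided in polynomial time even under the further promise that $|V_0\setminus V|\le1$.*

**Proof.** (i) Run such an algorithm for the time it would be allowed if $V_0=V$. It halts with output $V$ exactly when this equality holds. This would solve the problem in Theorem 4(ii).

(ii) By (C2) and (13), such an algorithm would decide satisfiability of 3-CNF formulas with at most one satisfying assignment. This implies NP = RP by the theorem of Valiant and Vazirani [15]. □

## 6. Faces of $\mathcal{COP}^p$ with Known Minimal Zeros

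Given $V_0$ and $\mathcal M$, the system (1) can be written down in polynomial time, and exposedness becomes a linear programming problem. We show that an arbitrary system of linear inequalities can occur here.

**Theorem 5.** *Let $E$ be a real $l\times n$ matrix of rank $n\ge1$. Using polynomially many arithmetic operations and comparisons, one can construct an extreme copositive matrix $A$ together with its sets $V_0$ and $\mathcal M$, such that all minimal zeros have supports of size at most three and $\mathcal T(A)$ is linearly isomorphic to*
$$\mathbb R\times\{x\in\mathbb R^n:Ex\ge0\}.$$
*The ray $\mathbb R_+A$ is exposed if and only if $E^\top u=0$ has a solution $u>0$. For rational $E$, the construction takes polynomial time.*

**Proof.** Scale $E$ so that $|E_{ij}|<2$. For a row $i$ with nonzero entries $E_{ij_1},\dots,E_{ij_d}$, introduce variables $h_{i0},\dots,h_{id}$. Replace the inequality $(Ex)_i\ge0$ by
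$$h_{i0}=0,\qquad h_{i,\nu-1}-h_{i\nu}+E_{ij_\nu}x_{j_\nu}=0\quad(\nu\in[d]),\qquad h_{id}\ge0.$$
Write every equation as two opposite inequalities. Each resulting inequality has the form $y_1+y_2+\lambda y_3\ge0$ with signed variables $y_1,y_2,y_3$ and $0<\lambda<2$. For $\pm h\ge0$, take $y_1=y_2=y_3=\pm h$ and $\lambda=1$.

Give all variables $x_j,h_{i\nu}$ the base value $0$. For each inequality, take the pattern of Example 2 with its own variables $\xi,\eta$. Condition (8) holds because $y_1^*=y_2^*=y_3^*=0$ and $|\eta^*|<1$. Let $C$ be the join of these patterns, let $D$ be its extension, and put $A:=D^*$.

By (6) and (9), projection to $(s,x)$ identifies $\mathcal T_C$ with $\mathbb R\times\{x:Ex\ge0\}$. It identifies $\mathcal H_C$ with $\mathbb R\times\ker E=\mathbb R\times\{0\}$. By Proposition 1, $A$ is extreme, and its minimal zeros are the link vectors and one vector for each block. The sets $M(\tau)$ are read off from $A\tau$.

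The ray is exposed exactly when $Ex\ge0$ implies $Ex=0$. By Stiemke's theorem of the alternative, this is equivalent to the existence of $u>0$ with $E^\top u=0$. □

After homogenization and deletion of dependent equations, the question of whether a linear system has a positive solution takes this form. Any algorithm for exposedness from complete data therefore solves that general problem.

## 7. Summary of the Results and Conclusions

Following the comparison of data sets in [5, Section 6], we list the cost of deciding whether a face is exposed. All data are rational.

| Available data | Deciding exposedness | Theorem |
|---|---|---|
| $V_0$ and $\mathcal M$ | Polynomial, and as hard as general strict linear feasibility | 5 |
| $\{V,\mathcal L\}$, all supports of size at most two | Polynomial, including the computation of $V_0$ and $\mathcal M$ | 3 |
| $\{V,\mathcal L\}$, one support of size three allowed | NP-hard, even for extreme rays | 4 |
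| $\{V,\mathcal L\}$ and a promised relative interior point | NP-complete | 4 |
| A relative interior point only | $\Theta_2^{\mathrm P}$-complete | 1 |

Thus the complete list of minimal zeros assumed in [5] is essential for an efficient general test, unless P = NP. Under the same assumption, the problem in Remark 5 of [5] has no output-polynomial solution once a single support of size three is allowed.

One upper bound remains open. When only $\{V,\mathcal L\}$ is given, we have proved NP-hardness but not membership in NP. Our certificates use a supplied relative interior point to recover the minimal zeros from their supports.
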